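# The Density of Branching-time Properties: On Tree Models, the μ-Calculus Asymptotically Realizes Every Polynomial-time Sequence of Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner and Torfah showed that every ω-regular property has a computable density over lassos, and asked for an extension to tree models and branching-time properties. We show that both convergence and computability fail in this extension. Our models are complete binary trees of height $n$, labeled with six propositions, whose leaves loop back to states on their own branch. For every polynomial-time computable sequence $f(n)\in[0,1]$, with $n$ in binary, we construct an alternation-free μ-calculus formula that holds in a fraction $f(n)+o(1)$ of these models. In particular, one formula holds in almost all models of large prime height and in almost none of large composite height. It follows that the densities of regular tree properties are exactly the limit-computable reals in $[0,1]$, that existence of the density is $\Pi^0_3$-complete, and that no algorithm separates density 0 from density 1.

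## 1 Introduction

How likely is a randomly chosen implementation to satisfy a given specification? Finkbeiner and Torfah [11] studied the corresponding question for single executions. They defined the density function of a linear-time property as the fraction of lassos of length $n$ that satisfy it, and proved that for ω-regular properties it converges to a computable limit. They closed with the challenge of extending the theory to branching-time properties over the tree models of [10, 20]. Such a model is a finite tree whose edges represent inputs, whose labels represent outputs, and whose leaves loop back to their own branch. We call it a *tree lasso*.

There is good reason to expect a positive answer. Near its root, a random tree lasso looks like an infinite tree with independent random labels. The probability that such an infinite tree belongs to a regular tree language, its *coin-flipping measure*, is a computable algebraic number [17].

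The back edges do matter, however. Consider the property that some reachable state starts an infinite path in direction 0 on which $a$ always holds. Its measure is 0. Its density is 1, because each of the $2^n$ leaves has an $a$-labeled self-loop in direction 0 with probability $1/(2n+2)$. We show that a fixed formula can use such rare loops to recover the exact value of $n$, and can then compute with it.

> **Main theorem.** Let $f:\mathbb N\to[0,1]$ be computable, up to an error $o(1)$, in $O(n^{1/20})$ steps from the binary representation of $n$. One can construct an alternation-free μ-calculus formula, with two directions and six propositions, that holds in a fraction $f(n)+o(1)$ of the tree lassos of height $n$.

The time bound covers all polynomial-time sequences, including the indicator function of the primes [1]. Table 1 lists the consequences.

**Table 1.** Densities and measures of regular properties.

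| | Lassos [11] | Coin-flipping measure on trees [17] | Tree lassos (this paper) |
|---|---|---|---|
| Existence | always | always | $\Pi^0_3$-complete |
| Values | rational | algebraic | exactly the limit-computable reals in $[0,1]$ |
| Is the value $>0$? Is it $<1$? | decidable | decidable | $\Sigma^0_2$-complete, given existence |

The proof has two parts. In Section 3, a formula assigns bit vectors to states so that their expectation, as a function of the height, follows an Euler approximation of a prescribed polynomial differential equation. The obstacle is that a formula cannot see where the leaves are, while the back edges make the truth values at all states dependent. We use critical percolation to build a marker that is frequent near the leaves and absent far above them. We then route the computation through states at which the dependence disappears. In Section 4, we give a differential equation that reads $n$ and computes $f(n)$ despite the errors of the approximation.

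**Related work.** The coin-flipping measure was computed for game automata by Michalewski and Mio [16], and for all regular tree languages by Niwiński, Parys and Skrzypczak [17]. Woods [21] proved convergence for monadic second-order sentences on uniformly random finite trees. Eickmeyer and Schindling [9] study the decidability of sparseness for regular languages of finite trees. Limit laws for LTL and CTL are known for random transition systems of unbounded degree [8, 15]. Earlier work on tree lassos concerns counting at a given height [10, 20].

Non-convergence and undecidability are classical for logics on random graphs and relational structures [6, 14, 18]. The closest result is that of Kaufmann and Shelah [14], who obtain every recursive real in $[0,1]$ as the limit probability of a monadic sentence. Demin and Zhukovskii [7] study probability sequences up to $o(1)$, as we do. The classical constructions define arithmetic inside the random structure. Our formulas see only its unfolding, and their satisfiability problem is decidable. The arithmetic instead takes place in the probabilities.

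We use several ideas from analog computation. Polynomial differential equations can simulate Turing machines [4, 12], and they describe large population protocols [3, 13]. The rescaling and time change in Section 4 follow Huang and Huls [13]. Alternating between two copies of a configuration under a clock goes back to Branicky [5], and the stack encoding is that of Siegelmann and Sontag [19]. We prove everything needed from these constructions, because our error bounds differ from theirs.

## 2 Preliminaries

*Tree lassos.* Let $O$ be a finite set of propositions. A tree lasso of height $n$ is a transition system $T$ whose states are the words over $\{0,1\}$ of length at most $n$. The empty word is the initial state, and each state is labeled with a subset of $O$. The *height* of a state $v$ is $n-|v|$. If it is positive, the successor of $v$ in direction $d\in\{0,1\}$ is the child $vd$. If $v$ is a leaf, each of its two successors is one of the $n+1$ prefixes of $v$, possibly $v$ itself. These are the tree models of [10, 20] on the complete binary tree. With only one direction, they are the lassos of length $n+1$.

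In a uniformly random tree lasso, all label bits and all back edges are independent. By the *subtree* of $v$ we mean the labels at and below $v$, together with the heights of the targets of the back edges that start there. Disjoint subtrees are independent, and subtrees of equal height have the same distribution.

*The μ-calculus.* Formulas are built from propositions, Boolean connectives, next operators $\bigcirc_0,\bigcirc_1$ for the two directions, and least and greatest fixed points. They define regular properties of the unfolding of a transition system [2]. We define formulas in stages. Each stage is a least or a greatest fixed point, possibly simultaneous, that uses earlier stages as closed subformulas. Such formulas are alternation-free. If a state has no successor in direction $d$, then $\bigcirc_d\psi$ is false there.

*Feasible sequences.* A sequence $f:\mathbb N\to[0,1]$ is *feasible* if a multitape Turing machine, given $n$ in binary, outputs in $O(n^{1/20})$ steps a binary fraction $0.\beta_1\dots\beta_l=f(n)+o(1)$.

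*Asymptotic notation.* We put

$$N=n+1,\qquad \varepsilon=1/N,\qquad \eta=N^{-1/16},\qquad H=N^{3/4}=\eta^{-12}.$$

All estimates are for large $n$ and are uniform in heights and step numbers. Positive constants $c,C$ may depend on the formula and may change between occurrences. A quantity is *tiny* if it is $O(\exp(-cN^{1/4}))=O(\exp(-c\eta^{-4}))$. A sum of polynomially many tiny quantities is tiny.

## 3 The Density of Branching-time Properties

**Definition 1 (Density).** The density function $r_\varphi(n)$ is the fraction of tree lassos of height $n$ whose initial state satisfies $\varphi$. If it converges, its limit $r^\infty_\varphi$ is the density of $\varphi$.

We fix $O=\{a_0,a_1,a_2,a_3,a_4,b\}$. Adding unused propositions or directions does not change a density function, so the results also hold over larger alphabets.

### 3.1 Local Properties

We use the following auxiliary formulas, where $R_{-1}=\mathit{false}$:

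$$
\begin{aligned}
S_0&=\mu X.\,(\nu Y.\,a_0\wedge\bigcirc_0Y)\vee\bigcirc_0X,\\
S_j&=\mu X.\,S_{j-1}\vee\big(a_j\wedge(\bigcirc_0X\vee\bigcirc_1X)\big) &&(1\le j\le4),\\
R_i&=\nu X.\,\neg S_1\wedge(\bigcirc_0X\vee\bigcirc_1R_{i-1}) &&(0\le i\le4),\\
L&=\nu X.\,\neg S_4\wedge(\bigcirc_0X\vee\bigcirc_1X).
\end{aligned}
$$

We write $R$ for $R_4$. The formula $S_0$ detects a short loop and has frequency about $\varepsilon$. Each further $S_j$ takes a square root of this frequency, by the classical response of critical percolation on a tree to a small source. Thus $S_4$ supplies random bits with mean about $\eta$. The formula $R$ marks the region near the leaves, and $L$ finds routes that avoid $S_4$.

A *witness* for $S_j$ is an infinite path that passes finitely many states labeled $a_j$, then finitely many labeled $a_{j-1}$, and so on down to $a_1$. It then moves in direction 0 forever, with $a_0$ true from some point on. A witness for $R_i$ is an infinite path that avoids $S_1$ and takes direction 1 at most $i$ times. Each formula holds exactly where a witness starts. Every state on a witness satisfies the formula itself.

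Let $T_v$ be the system consisting of $v$ and its descendants, with all back edges to proper ancestors of $v$ deleted. We write $S_j^\circ(v)$ and $R_i^\circ(v)$ if the respective formula holds at $v$ in $T_v$. We call $v$ *live* if $S_4^\circ(v)$ fails and $v$ is a leaf or has a live child. These *local versions* of $S_j$, $R_i$ and $L$ depend only on the subtree of $v$.

**Lemma 1.**

1. Let $U$ be $T$, or $T_u$ for an ancestor $u$ of $v$. If no proper ancestor of $v$ satisfies $S_j$ in $U$, then $S_j$ has the same truth value in $U$ and in $T_v$ at all states of $T_v$.
2. If no proper ancestor of $v$ satisfies $S_1$ or $R$ in $T$, then $v$ satisfies $R$ if and only if $R^\circ(v)$.
3. If no proper ancestor of $v$ satisfies $S_4$ in $T$, then $v$ satisfies $L$ if and only if $v$ is live.

*Proof.* (1) A witness in $T_v$ is a witness in $U$. Conversely, a path can leave $T_v$ only through a proper ancestor of $v$, and a witness visits only states that satisfy $S_j$.

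(2) By (1), $S_1$ has the same meaning in both systems. The same argument then applies to witnesses for $R$.

(3) We use induction on the height. By (1), $S_4$ and $S_4^\circ$ agree at $v$. If they hold, both sides are false. If they fail and $v$ is not a leaf, the induction hypothesis applies to both children. If they fail at a leaf, its whole branch avoids $S_4$. Either back edge then closes a cycle that avoids $S_4$, so $L$ holds. ∎

Say that a loop *closes at* $v$ if the leftmost leaf below $v$ has $v$ as its 0-successor and every state from $v$ to this leaf carries $a_0$. At height $h$ this has probability $2^{-h-1}\varepsilon$. For a state $v$ that is not a leaf and for $j\ge1$,

$$
\begin{aligned}
S_0^\circ(v)&\iff S_0^\circ(v0)\ \text{ or a loop closes at }v,\\
S_j^\circ(v)&\iff S_{j-1}^\circ(v)\vee\big(a_j(v)\wedge(S_j^\circ(v0)\vee S_j^\circ(v1))\big).
\end{aligned}\tag{1}
$$

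At a leaf, each $S_j^\circ$ holds exactly if a loop closes there.

Only the forward direction for $j\geq 1$ needs an argument. Suppose $S_j^\circ(v)$ holds and $S_{j-1}^\circ(v)$ fails. In $T_v$, take a shortest path through $a_j$-states from $v$ to a state satisfying $S_{j-1}$, and continue it with a witness for $S_{j-1}$. Neither part returns to $v$. So $v$ is not a leaf, and after one step the path stays in the subtree of a child.

### 3.2 Density of Local Properties

For $v$ at height $h$, let $s_j(h)=\Pr[S_j^\circ(v)]$ and $\ell(h)=\Pr[v\text{ is live}]$. Put $\eta_j=\varepsilon^{2^{-j}}$, so that $\eta_j^2=\eta_{j-1}$ and $\eta_4=\eta$.

**Lemma 2.**

1. For all $h$, we have $s_j(h)\le2\eta_j$ and $\ell(h)\ge1-4\eta$.
2. For $h\ge H/2$, the difference $s_j(h)-\eta_j$ is tiny.
3. For $h\ge H$, the probability of $R^\circ(v)$ is tiny.
4. For $N^{2/5}\le h\le2N^{2/5}$, the probability of $R_3^\circ(v)$ is $1-o(1)$.

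*Proof.* (1) We have $s_0(h)=\varepsilon(1-2^{-h-1})$ and $s_j(0)=\varepsilon/2$. Equation (1) gives

$$s_j(h+1)\le s_j(h)-\tfrac12s_j(h)^2+s_{j-1}(h+1).$$

The map $s\mapsto s-s^2/2$ is increasing on $[0,1]$. By induction, the right side is therefore at most $2\eta_j-2\eta_j^2+2\eta_{j-1}=2\eta_j$. The bound on $\ell$ follows by induction from $1-\ell(h+1)\le2\eta+(1-\ell(h))^2$.

(2) Unless a loop closes at $v$, the event $S_{j-1}^\circ(v)$ implies $S_j^\circ$ at a child. Conditioning on $a_j(v)$ yields

$$s_j(h+1)=s_j(h)-\tfrac12s_j(h)^2+\tfrac12s_{j-1}(h+1)+O(2^{-h}).$$

The values $\eta_j$ are a fixed point of this recurrence without its error term. Hence $d_j(h)=|s_j(h)-\eta_j|$ satisfies

$$d_j(h+1)\le(1-\eta_1/2)\,d_j(h)+d_{j-1}(h+1)+O(2^{-h})\qquad(j\ge1).$$

Induction on $j$ gives $d_j(h)=O\big((h+1)^j(1-\eta_1/2)^h\big)$. This is tiny for $h\ge H/2$, because $\eta_1H=N^{1/4}$.

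(3) If $R^\circ(v)$ holds, some downward path from $v$ to a leaf takes direction 1 at most four times and avoids $S_1^\circ$. There are $O(N^4)$ candidate paths. Fix one. For each state $x$ on it with height in $[H/2+1,H]$, consider the event that $x$ carries $a_1$ and its child off the path satisfies $S_1^\circ$. These events are independent. Each implies $S_1^\circ(x)$ and, by (2), has probability at least $\eta_1/4$. The probability that none occurs is tiny.

(4) Call a leaf *good* if it is its own 0-successor and does not carry $a_0$. Leaves are good independently, with probability $\varepsilon/2$. There are $\binom h3\ge cN^{6/5}$ leaves reached from $v$ with exactly three steps in direction 1. With probability $1-o(1)$ one of them is good. Condition on the set of all good leaves, and fix a path $\pi$ from $v$ to such a leaf.

An event $S_0^\circ(x')$ is affected by the conditioning only through the leftmost leaf below $x'$. Its conditional probability is 0 if that leaf is good, and at most $2\varepsilon$ otherwise. The event $S_1^\circ(x)$ requires $S_0^\circ$ at a descendant at some distance $i\geq 0$, and $a_1$ at the $i$ states leading there. For $x$ on $\pi$, its conditional probability is thus at most $\sum_{i\le h}2^i\cdot2^{-i}\cdot2\varepsilon$.

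So with probability $1-O(h^2\varepsilon)=1-o(1)$, the path $\pi$ avoids $S_1^\circ$. Applying Lemma 1(1) successively along $\pi$ shows that it then avoids $S_1$ in $T_v$. Followed by the self-loop, it is a witness for $R_3$. ∎

The *main path* of a live state moves repeatedly to the first live child. The next lemma shows that it introduces almost no bias beyond liveness.

The *type* of a state records whether it is live and which of $S_0^\circ,\dots,S_4^\circ$ hold. All live states have the same type. The *predicted type* of $v$ is computed from the types of its children and its labels $a_1,\dots,a_4$, using (1) as if no loop closed at $v$.

**Lemma 3.** Let $v$ have height $h$, let $v_i$ be the state $i$ steps down its main path, and let $w$ be a fixed state of height $h-i$. For every property $A$ of subtrees,

$$\Pr[A(v_i)\mid v\text{ live}]\le\Pr[A(w)\mid w\text{ live}]\prod_{h-i<g\le h}(1+2^{1-g}).$$

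The product is at most $e^2$.

*Proof.* By induction it suffices to treat $i=1$. Since (1) is monotone, a live state is predicted to be live. The probability of being predicted live is at most $\ell(h)+2^{-h}\le(1+2^{1-h})\ell(h)$. Now condition on the data used for the prediction. They determine the first live child. Since live states have only one type, the subtree of this child is distributed as a subtree conditioned to be live. ∎

### 3.3 Density Functions and Differential Equations

A *vector field* $V(x,s)$, with $x\in[0,1]^D$ and a parameter $s\in[0,1]$, is *admissible* if

$$V_i(x,s)=x_i(1-x_i)W_i(x,s)$$

for polynomials $W_1,\dots,W_D$ with rational coefficients. An *approximate orbit* of $V$ consists, for each large $n$, of points $x^{(0)},\dots,x^{(J)}\in[0,1]^D$ with $J=\Theta(N)$ and

$$x^{(0)}=(\tfrac12,\dots,\tfrac12)+O(\eta),\qquad x^{(j+1)}=x^{(j)}+\delta_jV(x^{(j)},\eta)+\text{tiny},\qquad\delta_j=\Theta(\eta^{13}).$$

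We construct a formula $\varphi_V$ whose density function is given by the endpoint of such an orbit.

*The update rule.* Choose a rational $\kappa>0$ such that each $\kappa W_i=\sum_Mc_{i,M}M$, written as a sum over monomials $M$, has dyadic coefficients with $\sum_M|c_{i,M}|\le1$. For a sufficiently large $k$, we define a Boolean function $\Gamma$ with values in $\{0,1\}^D$. It takes $k$ *operands* in $\{0,1\}^D$, $k$ *sample* bits and $k$ *coins*.

To compute coordinate $i$, let $\alpha,\alpha'$ be the $i$-th bits of the first two operands. Use the coins to select a monomial $M$ with probability $|c_{i,M}|$, or no monomial with the remaining probability. Evaluate $M$ as a product of bits, using a fresh operand for each factor $x_{i'}$ and a fresh sample for each factor $s$. If the product is 1 and $c_{i,M}(\alpha'-\alpha)>0$, output $\alpha'$. In all other cases output $\alpha$.

If all arguments are independent, the operands have mean $x$, the samples have mean $s$ and the coins are fair, then

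$$\mathbb E\,\Gamma=x+\kappa V(x,s).\tag{2}$$

*The formula.* Choose $m$ with $2^{m-1}\ge13+2k$. The *block* of $v$ consists of the *inner* states, reached from $v$ by direction words of length less than $m$, and the *bottom* states, reached by words of length $m$. Among the words of length $m$ that end in 1, fix disjoint sets of 13 *trigger*, $k$ *operand* and $k$ *sample* positions.

We assign values in $\{0,1\}^D$ to states $v$ satisfying $L$ by the first applicable rule below. Here the main path moves to the first successor satisfying $L$.

- **Tick.** No inner state satisfies $S_4$ or $R$ or carries one of $a_1,\dots,a_4$, all triggers satisfy $S_4$, and all operands satisfy $L$. The value is $\Gamma$, applied to the values of the operands, the truth values of $S_4$ at the samples, and the labels $b$ at $k$ fixed inner positions.
- **Reset.** One of the first $m$ states of the main path, counting $v$, satisfies $R$. The value is $(b(v),\dots,b(v))$.
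- **Copy.** The value is that of the state $m$ steps down the main path.

Introduce a variable $X_{i,\beta}$ for the statement that coordinate $i$ of the value is $\beta$. The rules express each $X_{i,\beta}$ as a finite disjunction of conjunctions of closed formulas and formulas $\bigcirc_{d_1}\cdots\bigcirc_{d_m}X_{i',\beta'}$. Let $\varphi_V$ be the component $X_{1,1}$ of the least solution. It is alternation-free.

*Local values.* Define $\operatorname{val}(v)$ for live states by induction on the height. At heights at least $m$, apply the same rules with the local versions of $S_4$, $R$ and $L$. At smaller heights, put $\operatorname{val}(v)=(b(v),\dots,b(v))$.

A live state is *lost* if its height is less than $m$, if it is a tick with a lost operand, or if it copies from a lost state. Both $\operatorname{val}(v)$ and being lost depend only on the subtree of $v$.

**Lemma 4.** Suppose $v$ is live and not lost, and no proper ancestor of $v$ satisfies $S_4$ or $R$. Then $X_{i,\beta}$ holds at $v$ if and only if $\operatorname{val}_i(v)=\beta$.

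*Proof.* We use induction on the height, which is at least $m$. By Lemma 1, the formulas $S_4,R,L$ agree with their local versions on every downward path from $v$, up to and including the first state that satisfies $S_4$ or $R$. These states suffice to determine which rule applies. They also determine the samples of a tick and the source of a copy. The operands of a tick and the source of a copy satisfy the hypotheses of the lemma, so the induction hypothesis applies to them. ∎

From now on, ticks, resets and copies refer to the local rules.

**Lemma 5.** The probability that the root is lost is $O(\exp(-cN^{2/5}))$.

*Proof.* Let $e(h)$ be the probability that a state of height $h$ is lost, given that it is live. Lemma 3 bounds the contribution of copies. A tick requires $S_4^\circ$ at 13 triggers, whose subtrees are independent of each other and of the operands. Hence, for $h\ge m$,

$$e(h)\le\Big(\prod_{h-m<g\le h}(1+2^{1-g})+2k(2\eta)^{13}\Big)\,e(h-m).\tag{3}$$

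There is a better bound if $N^{2/5}\le h-1\le2N^{2/5}$. A lost state $v$ of height $h$ is a tick or a copy, so both $R^\circ(v)$ and $S_1^\circ(v)$ fail. For either child $v'$, Lemma 1(1) shows that $S_1$ has the same meaning in $T_{v'}$ and $T_v$. Thus $R_3^\circ(v')$ would imply $R^\circ(v)$, and so it fails for both children.

Moreover, some bottom state $w$ is lost. The subtree of the child that is not above $w$ is independent of the subtree of $w$. A union bound over $w$ and Lemma 2(4) give

$$e(h)\le2^{m+1}\cdot o(1)\cdot e(h-m)\le\tfrac12\,e(h-m).$$

Now iterate over $h=n,n-m,\dots$. The factor $\frac12$ applies at least $cN^{2/5}$ times. The product of all factors from (3) is at most $\exp(O(N\eta^{13}))=\exp(O(N^{3/16}))$. Since $3/16<2/5$, the claim follows. ∎

**Theorem 1.** Every admissible vector field $V$ has an approximate orbit with $r_{\varphi_V}(n)=x_1^{(J)}+O(\eta)$.

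*Proof.* Let $x(h)=\mathbb E[\operatorname{val}(v)\mid v\text{ live}]$ for $v$ of height $h$. Let $h_0$ be the least integer with $h_0\ge H$ and $h_0\equiv n\pmod m$. Put $x^{(j)}=x(h_0+jm)$ and $J=(n-h_0)/m$. Lemmas 2(1), 4 and 5 give $r_{\varphi_V}(n)=x_1^{(J)}+O(\eta)$.

*The initial point.* A live state is a tick with probability $O(\eta^{13})$. By Lemma 3, the main path of a live state of height $h_0$ contains a tick with probability $O(H\eta^{13})=O(\eta)$. If it contains none, the value is $(b(w),\dots,b(w))$ for some state $w$. Neither this event nor the choice of $w$ depends on the labels $b$. So $x^{(0)}=(\frac12,\dots,\frac12)+O(\eta)$.

*One step.* Let $v$ have height $h\ge H+m$. Predict the types of the inner states of its block from the bottom up. Apply the rules with these predictions, taking $R^\circ$ to be false at all inner states. The outcome is correct unless some inner state satisfies $R^\circ$ or has a loop closing at it. By Lemma 2(3), this exception has tiny probability.

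The predicted liveness of $v$, its predicted rule and its predicted main path depend only on the types of the bottom states and the labels $a_1,\dots,a_4$ of the inner states. A reset is never predicted. Given these data, the source of a predicted copy is a fixed live bottom state. Since live states have only one type, its value has conditional mean $x(h-m)$.

A tick is predicted exactly if the following independent conditions hold:

- no inner state carries one of $a_1,\dots,a_4$;
- no bottom state at a position ending in 0 satisfies $S_0^\circ$;
- the triggers satisfy $S_4^\circ$;
- the operands are live.

By Lemma 2, this event has probability

$$p'=2^{-4(2^m-1)}\,(1-s_0(h-m))^{2^{m-1}}\,s_4(h-m)^{13}\,\ell(h-m)^k=\Theta(\eta^{13}).$$

It implies that $v$ is predicted live. Conditioned on it, the arguments of $\Gamma$ are independent, the operands have mean $x(h-m)$, the samples have mean $s_4(h-m)$, and the coins are fair.

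Let $p=\ell(h)+\text{tiny}$ be the probability that $v$ is predicted live. By (2),

$$\ell(h)\,x(h)=p\,x(h-m)+p'\kappa\,V\big(x(h-m),s_4(h-m)\big)+\text{tiny}.$$

Divide by $p\geq\frac12$ and use Lemma 2(2). This gives the required recurrence, with step size $\kappa p'/p$. ∎

## 4 Computing with Density Functions

It remains to find an admissible vector field all of whose approximate orbits compute a given feasible sequence $f$. We may assume that $f(n)$ is exactly the output of its machine. We first turn this machine into a polynomial iteration with one sign test per step.

**Lemma 6.** One can construct polynomial maps $G:\mathbb R^d\times\mathbb R\to\mathbb R^d$ and $q:\mathbb R^d\times\mathbb R\to\mathbb R$ with rational coefficients such that $|q|\le1$ on $[-2,2]^d\times[0,1]$ and the sequence

$$y^{(0)}=0,\qquad y^{(i+1)}=G\big(y^{(i)},\operatorname{sgn}q(y^{(i)},\varepsilon)\big)$$

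has the following properties. It stays in $[0,1]^d$, it satisfies $|q(y^{(i)},\varepsilon)|\ge c\varepsilon^2$ for all $i$, and $y_1^{(i)}=f(n)$ for all $i\ge CN^{1/20}$.

*Proof.* We write a program with real registers, polynomial assignments and polynomial sign tests. A stack $\beta_1\dots\beta_l$, with $\beta_1$ on top, is stored as $\sum_i(2\beta_i+1)4^{-i}$. Pushing a bit and popping a known bit are affine maps. Comparisons with $1/8$ and $5/8$ test emptiness and read the top bit, with margin at least $1/8$. Two stacks per tape simulate a Turing machine with constant overhead.

The program first reads $N$ from $\varepsilon$:

```
p := 1
while ε(1 − p/2) < p do p := p/2
a := 0;  s := 1/2
while s > 3p/4 do
    if ε(a + s − p/2) < p then { a := a + s; push 1 } else push 0
    s := s/2
```

Both tests involving $\varepsilon$ have the form $\varepsilon p\,(I-\frac12-N)<0$, with the integer $I=1/p$ or $I=(a+s)/p$. They therefore test $I\le N$, with margin at least $\varepsilon p/2$. The remaining test has margin at least $p/4$. The first loop ends when $1/p$ is the least power of two above $N$, so $p\ge\varepsilon/2$ throughout. The second loop pushes the binary digits of $N$.

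The program then subtracts one and simulates the machine for $f$. It scans the output bits from last to first, executing $y_1:=(y_1+\beta)/2$ for each bit $\beta$. Finally it idles forever.

To obtain $G$ and $q$, add an indicator register $\pi_l$ for every program line $l\ge1$. Let $\pi_0$ abbreviate $1-\sum_{l\ge1}\pi_l$, the indicator of the initial line. Let $q_l$ be the test of line $l$, or 1 if it has none. Let $G_l^\pm$ be its updates for the two outcomes, including the change of line. Put

$$q=\sum_l\pi_lq_l,\qquad G(y,z)=\sum_l\pi_l\Big(\frac{1+z}2\,G_l^+(y)+\frac{1-z}2\,G_l^-(y)\Big),$$

and multiply $q$ by a sufficiently small positive rational. ∎

**Theorem 2.** For every feasible $f$ one can construct an admissible vector field such that each of its approximate orbits satisfies $x_1^{(J)}=f(n)+o(1)$.

*Proof.* Put $\sigma=\eta^2$. Both $\sigma$ and $\varepsilon=\eta^{16}$ are polynomials in the parameter $\eta$.

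*The system.* There is a clock $(u,v,\rho)$, with initial value $(1,0,0)$ and equations

$$u'=-\sigma v,\qquad v'=\sigma u,\qquad\rho'=\sigma(1-\rho).$$

Let $\partial=-v\,\partial_u+u\,\partial_v+(1-\rho)\,\partial_\rho$, and let

$$w_0=\rho(\tfrac12-\rho),\quad w_1=\rho(v-\tfrac45),\quad w_2=\rho(-u-\tfrac45),\quad w_3=\rho(-v-\tfrac45).$$

The other variables are gates $g_0,\dots,g_3$ and an output $\omega$, all initially $\frac12$, and registers $y,\hat y\in\mathbb R^d$ and $z\in\mathbb R$, all initially 0. Their equations are

$$
\begin{aligned}
g_i'&=g_i(1-g_i)\,\partial w_i,\\
\hat y'&=g_1(y-\hat y),\\
z'&=g_1\big(q(y,\varepsilon)-z\big)+g_2\,z(1-z^2),\\
y'&=g_3\big(G(\hat y,z)-y\big)-3Bg_0\,y,\\
\omega'&=\omega(1-\omega)(y_1-\omega).
\end{aligned}
$$

Here the integer $B\ge1$ bounds the absolute values of all components of $G$ on $[-2,2]^{d+1}$. Gate 0 erases the initial error. Gates 1, 2 and 3 then open in turn, to load a test, amplify its sign and perform a step.

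Put $x_1=\omega$. Represent every other variable $Y$, with initial value $Y_0$, by the coordinate $\frac12+(Y-Y_0)/12$. Multiply the resulting vector field by $\prod_{i\ge2}x_i(1-x_i)$. The product is admissible.

In the original variables, an approximate orbit is an Euler scheme for the displayed system. It has initial error $O(\eta)$, a tiny error in each step, and step sizes $0\le\tau_j=O(\eta^{13})$. All variables are bounded, because the orbit lies in the unit cube. Moreover, $\tau_j\ge c\eta^{13}$ whenever all variables lie in $[-2,2]$. Let $t$ denote the sum of the step sizes so far, and let $\theta=\sigma t$. Throughout the orbit,

$$t=O(\eta^{-3}),\qquad\sum_j\tau_j^2=O(\eta^{10}).$$

*Logistic variables.* Let $p$ be a gate or the output, so that its equation is $p'=p(1-p)W$ with $W$ bounded. Write $\operatorname{logit}p=\ln\frac p{1-p}$. We claim that $p$ stays in $(0,1)$ and that after $j$ steps

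$$\operatorname{logit}p=\sum_{i<j}\tau_iW^{(i)}+o(1),\tag{4}$$

where $W^{(i)}$ is the value of $W$ in step $i$. For small $\xi$ we have, uniformly in $p$,

$$\operatorname{logit}\big(p+p(1-p)\xi\big)=\operatorname{logit}p+\xi+O(\xi^2).$$

Inductively, $p(1-p)\ge\exp(-C\eta^{-3})$, so a tiny error divided by $p(1-p)$ is still tiny. Each step thus has the above form with $\xi=\tau_iW^{(i)}+\text{tiny}$. Summing proves (4).

*The clock and the gates.* Up to tiny errors, a step multiplies $u+\mathrm iv$ by $1+\mathrm i\sigma\tau_j$, and $1-\rho$ by $1-\sigma\tau_j$. Hence $(u,v,\rho)=(\cos\theta,\sin\theta,1-e^{-\theta})+o(1)$. A step changes $w_i$ by $\sigma\tau_j\,\partial w_i+O(\sigma^2\tau_j^2)+\text{tiny}$, and $w_i$ starts at $O(\eta)$. By (4),

$$\sigma\operatorname{logit}g_i=w_i(\cos\theta,\sin\theta,1-e^{-\theta})+o(1).\tag{5}$$

Let $\lambda=\exp(-c_0/\sigma)$ for a sufficiently small constant $c_0>0$. Call a gate *open* if it is at least $\frac12$, and *closed* if it is at most $\lambda^2$. All terms with closed gates and all tiny errors, summed over the whole orbit, amount to $O(\lambda)$. The gates behave as follows.

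- We have $g_0\ge\frac13$ for $\theta\le\frac12$. For $\theta\le\frac1{10}$ this follows from (4), because $\partial w_0>0$. For $\frac1{10}\le\theta\le\frac12$ it follows from (5).
- Gate 0 is closed for $\theta\ge\pi/4$, by (5) and $\pi/4>\ln2$.
- Let $i\in\{1,2,3\}$ and $\theta\ge\frac1{10}$. Gate $i$ is closed unless $\theta$ is within $\pi/4$ of $i\pi/2$ modulo $2\pi$. We call this interval *phase $i$*. The gate is open in the middle third of its phase. Both claims follow from (5) and $\cos\frac\pi4<\frac45<\cos\frac\pi{12}$.

*Initialization.* Apart from tiny errors, a step moves $\hat y$ towards $y$. If $y\in[-2,2]^d$, it does not increase $\max(1,|z|)$. So $\hat y$ and $z$ stay within $[-2,2]$ as long as $y$ stays in $[-\frac32,\frac32]^d$.

For $\theta\le\frac12$, a step moves $y$ towards $g_3G(\hat y,z)/(g_3+3Bg_0)$, which lies in $[-1,1]^d$. The bounds therefore hold during this period. For $\frac1{10}\le\theta\le\frac12$, gate 3 is closed, and $y$ decays at rate at least 1 for a time $\Theta(1/\sigma)$. Gate 3 remains closed until $\theta=\pi/4$. At that moment $y=y^{(0)}+O(\lambda)$.

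*One round.* Round $i\geq 0$ is the period $\pi/4\le\theta-2\pi i<9\pi/4$. Let $e_i$ be the distance between $y$ and $y^{(i)}$ at its start, and suppose $e_i\le\sqrt\lambda$.

In phase 1, $y$ changes by $O(\lambda)$. Up to errors summing to $O(\lambda)$, each step moves $\hat y$ and $z$ a fraction $\tau_jg_1$ of the way to $y$ and $q(y,\varepsilon)$. These fractions sum to at least $c/\sigma$. The phase therefore ends with

$$\hat y=y^{(i)}+O(e_i+\lambda),\qquad z=q(y^{(i)},\varepsilon)+O(e_i+\lambda).$$

Since $\sqrt\lambda=o(\varepsilon^2)$, the register $z$ has the correct sign and $|z|\ge c\varepsilon^2$.

In phase 2, $y$ and $\hat y$ change by $O(\lambda)$. Up to errors summing to $O(\lambda)$, the steps move $|z|$ towards 1. While gate 2 is open, $|z|$ grows at a constant exponential rate until it reaches $\frac12$. This takes time $O(\log N)=o(1/\sigma)$. From then on, the distance between $|z|$ and 1 decays at a constant exponential rate. The phase ends with $z=\operatorname{sgn}q(y^{(i)},\varepsilon)+O(\lambda)$.

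In phase 3, $\hat y$ and $z$ change by $O(\lambda)$. As in phase 1, $y$ converges to its target, which is $y^{(i+1)}+O(e_i+\lambda)$. For the rest of the round all gates are closed. Thus

$$e_{i+1}\le C(e_i+\lambda).$$

During the entire round, $y$ stays within $O(e_i+\lambda)$ of the segment from $y^{(i)}$ to $y^{(i+1)}$.

*All rounds.* There are $O(\sigma\eta^{-3})=O(\eta^{-1})$ rounds. By induction,

$$e_i\le\exp(O(\eta^{-1}))\cdot\exp(-c_0\eta^{-2})\le\sqrt\lambda$$

in all of them. In particular, all variables stay in $[-2,2]$, and so the final time is $t_{\rm end}=\Theta(\eta^{-3})=\Theta(N^{1/16}/\sigma)$. By Lemma 6, we have $y_1=f(n)+o(1)$ from some time $t_*=O(N^{1/20}/\sigma)=o(t_{\rm end})$ on.

*The output.* Fix $\gamma>0$ and suppose that $\omega>f(n)+\gamma$ at the end. After time $t_*$, we have $y_1-\omega\le-\gamma/4$ whenever $\omega>f(n)+\gamma/2$.

If $\omega\le f(n)+\gamma/2$ at some moment after $t_*$, consider the last such moment. By (4), $\operatorname{logit}\omega$ increases by only $o(1)$ afterwards, and hence so does $\omega$. If there is no such moment, (4) bounds the final value of $\operatorname{logit}\omega$ by $Ct_*-\gamma(t_{\rm end}-t_*)/4+o(1)$, which tends to $-\infty$. Both cases are impossible for large $n$. The case $\omega<f(n)-\gamma$ is symmetric. ∎

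Theorems 1 and 2 together give the main theorem.

**Theorem 3.** From a machine for a feasible sequence $f$ one can construct an alternation-free μ-calculus formula $\varphi$, with two directions and six propositions, such that $r_\varphi(n)-f(n)\to0$.

The effect is due entirely to the back edges. In an infinite tree with independent fair labels, almost surely no state satisfies $S_0$. Then $L$ and $R$ hold everywhere, and the root is a reset. So every formula $\varphi_V$ has coin-flipping measure exactly $\frac12$.

### 4.1 Asymptotic Density

A real is *limit-computable* if it is the limit of a computable sequence of rationals. No computable rate of convergence is required, so such a real need not be computable.

**Theorem 4.** The following statements hold over tree lassos with at least two directions and six propositions, both for the μ-calculus and for its alternation-free fragment.

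1. The densities of formulas are exactly the limit-computable reals in $[0,1]$.
2. Deciding whether $r^\infty_\varphi$ exists is $\Pi^0_3$-complete. So is deciding whether $r_\varphi(n)\to0$.
3. Under the promise that $r^\infty_\varphi$ exists, the problems $r^\infty_\varphi>0$ and $r^\infty_\varphi<1$ are $\Sigma^0_2$-complete.
4. Under the promise that $r^\infty_\varphi$ exists and is 0 or 1, no algorithm determines its value.

*Proof.* Let a machine print rationals $q_0,q_1,\dots$ in $[0,1]$. Let $f(n)$ be the last term it completes within $\lfloor\log_2(n+1)\rfloor$ steps, or 0 if there is none. Then $f$ is computable in polynomial time. After an initial segment, it runs through all the $q_i$ in order and repeats each finitely often. By Theorem 3, we can construct a formula whose density function has the same accumulation points as $(q_i)$.

Conversely, $r_\varphi(n)$ is a computable sequence of rationals, since we can model check all tree lassos of height $n$. This proves (1). It also gives the upper bounds. Convergence and convergence to 0 are $\forall\exists\forall$ statements about a computable sequence. Given convergence, positivity of the limit is the statement $\exists k\,\exists n_0\,\forall n\ge n_0:\ r_\varphi(n)>2^{-k}$.

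For hardness in (2), we use the $\Pi^0_3$-complete problem of whether all columns of a computably enumerable subset of $\mathbb N^2$ are finite. Enumerate the set. Print $2^{-k}$ whenever a new element enters column $k$, and print 0 after every step. If all columns are finite, the sequence converges to 0. Otherwise it does not converge.

For (3), finiteness of a computably enumerable set is $\Sigma^0_2$-complete. Let $q_i=2^{-k_i}$, where $k_i$ is the number of elements enumerated in $i$ steps. This sequence always converges, and its limit is positive exactly if the set is finite. Negating the formula handles $r^\infty_\varphi<1$.

For (4), let $q_i=1$ if a given machine halts within $i$ steps, and $q_i=0$ otherwise. ∎

## 5 Discussion

On words, the density of a regular property coincides with its coin-flipping measure. On trees, formulas of measure $\frac12$ already realize every feasible density function up to $o(1)$. The algorithms of [11] therefore have no extension to regular branching-time properties over tree lassos. By Theorem 4(4), a density that is known to exist cannot even be approximated with additive error less than $\frac12$.

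Our results are asymptotic. They say nothing about small heights, and we have not optimized the exponent $1/20$ or the number of propositions.

Two questions remain open. The formula $\varphi_V$ combines the values of several descendants inside a fixed point, and we do not know whether densities are computable for CTL* or for LTL interpreted on all paths of a tree lasso. The construction also uses the levels of the tree as time. It does not decide whether the μ-calculus has a convergence law over uniformly random implementations with $n$ states and unrestricted transitions.
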